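# How Many Latent Variables Do Pairwise Marginal Independencies Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most sets of pairwise marginal independencies can be explained by a directed acyclic graph (DAG) only if latent variables are added. We determine how many are needed. For almost every independence pattern on $n$ variables, the minimum is $(0.316\ldots+o(1))\,n^2/\log_2^2 n$, and we give the constant explicitly for every fixed density of dependencies. We also prove that it is NP-hard to distinguish patterns that need at most $n^{\varepsilon}$ latent variables from those that need at least $n^{2-\varepsilon}$. In graph theoretical terms, these results determine the asymptotic edge clique cover number of random graphs and the optimal exponent of inapproximability for edge clique cover.

## 1 INTRODUCTION

A DAG entails that two variables are marginally independent exactly when they have no common ancestor. The simplest independence tests therefore already constrain causal structure. Their results can be recorded in a *marginal independence graph*, which links the dependent pairs. Extending work of Pearl and Wermuth (1994), Textor, Idelberger and Liśkiewicz (2015) characterized the DAGs on the same variables that explain such a graph. They also found that few graphs have an explanation of this kind. This led them to ask how many variables must be added, and they proved that computing this number is NP-hard.

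More precisely, let $\operatorname{lat}(\mathcal U)$ be the least number of latent variables in a DAG that explains the graph $\mathcal U$. The path $a-b-c$ needs none. The path $a-b-c-d$ needs one, as in $a\to b\leftarrow q\to c\leftarrow d$. A cycle on four nodes needs four. One latent variable per edge always suffices. We ask how much can be saved on a typical graph, and how much an efficient algorithm can be guaranteed to save.

Our main result (Theorem 4.1) answers the first question. If each pair of variables is linked independently with a fixed probability $p\in(0,1)$, then with probability tending to one

$$
\operatorname{lat}(\mathcal U)=(c(p)+o(1))\frac{n^2}{\ln^2 n},
\qquad
c(p)=\max_{p\le h\le 1}\; h\,\ln(1/h)\,\operatorname{Ent}(p/h),
\tag{1}
$$

where $\operatorname{Ent}(x)=-x\ln x-(1-x)\ln(1-x)$. The same formula holds for the number of cliques needed to cover the edges of a random graph. The order of magnitude of that number has been known since Frieze and Reed (1995), but to our knowledge its asymptotic value was open.

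Our second result (Theorem 5.4) shows that even when $n^\varepsilon$ latent variables suffice, it is NP-hard to find an explanation with fewer than $n^{2-\varepsilon}$.

Section 3 links the problem to clique covers and reviews earlier bounds. We then treat typical graphs (Section 4) and approximation (Section 5). Section 6 applies the results to the shape of small explanations and to conditional independence models.

## 2 PRELIMINARIES

We write *iff* for "if and only if". Graphs are undirected unless they are called DAGs, and $n$ is the number of nodes of $\mathcal U=(V,E)$. We often identify a graph with its edge set. A *clique* is a possibly empty set of pairwise adjacent nodes, and it *covers* the edges between them. The *edge clique cover number* $\theta(\mathcal U)$, also called the intersection number, is the least number of cliques that cover all edges. We write $\chi$ for the chromatic number and $\alpha$ for the largest size of an independent set. In a DAG, each node is its own ancestor and descendant, and a *source* is a node without parents.

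The random graph $G(n,p)$ contains each edge independently with probability $p$. An event holds *with high probability* (whp) if its probability tends to 1 as $n\to\infty$. The notation $\tilde O(\cdot)$ hides a fixed power of $\ln n$.

A function $f$ on the subsets of a finite set $E$ is *Lipschitz* if $|f(A)-f(B)|\le|A\triangle B|$. We use two standard facts.

* **Efron–Stein inequality.** If $R\subseteq E$ contains its elements independently and $f$ is Lipschitz, then $\operatorname{Var}f(R)\le|E|$.
* **Kantorovich duality.** If random sets $A,B\subseteq E$ satisfy $|\mathbb Ef(A)-\mathbb Ef(B)|\le x$ for all Lipschitz $f$, then they can be coupled so that $\mathbb E|A\triangle B|\le x$.

## 3 LATENT VARIABLES AND CLIQUE COVERS

### 3.1 Faithful DAGs

**Definition 3.1 (Textor et al., 2015).** A DAG on $V\cup Q$, where $Q\cap V=\emptyset$, is *faithful* to $\mathcal U=(V,E)$ if distinct $v,w\in V$ have a common ancestor iff $v-w\in E$. We call the nodes in $Q$ *latent*, and write $\operatorname{lat}(\mathcal U)$ for the least possible $|Q|$.

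The following connection underlies the hardness proof of Textor et al. It was developed for measurement models by Markham and Grosse-Wentrup (2020).

**Proposition 3.2.** $\theta(\mathcal U)-n\le\operatorname{lat}(\mathcal U)\le\theta(\mathcal U)$.

*Proof.* Given a cover, add one latent source for each clique, with the members of the clique as children. This DAG is faithful. Conversely, in a faithful DAG the observed descendants of each node form a clique, and these $n+|Q|$ cliques cover all edges. ∎

The difference of $n$ is negligible in both of our theorems, so we can work with $\theta$.

### 3.2 Earlier Bounds

Every graph satisfies $\theta\le n^2/4$ (Erdős, Goodman and Pósa, 1966). For $G(n,1/2)$, Bollobás, Erdős, Spencer and West (1993) proved a lower bound of $(1/4-o(1))n^2/\log_2^2n$ and an upper bound larger by a factor $O(\ln\ln n)$. Frieze and Reed (1995) reduced this gap to a constant factor. Guo, Patton and Warnke (2023) raised the problem of finding the asymptotics for fixed $p$. Their lower bound has the constant $\frac14\operatorname{Ent}(p)\ln(1/p)$ in the normalization of (1).

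Computing $\theta$ is NP-hard (Orlin, 1977; Kou, Stockmeyer and Wong, 1978), as is approximating it within some fixed power of $n$ (Lund and Yannakakis, 1994). The strongest bound we know of is $n^{1-\varepsilon}$. It follows from the result of Chalermsook et al. (2014) for biclique covers, by turning both sides of a bipartite graph into cliques. Bipartite graphs always have biclique covers of size at most $n$, so that approach cannot give a larger exponent.

## 4 TYPICAL MARGINAL INDEPENDENCE GRAPHS

**Theorem 4.1.** Fix $p\in(0,1)$ and let $\mathcal U\sim G(n,p)$. Then whp both $\operatorname{lat}(\mathcal U)$ and $\theta(\mathcal U)$ equal $(c(p)+o(1))\,n^2/\ln^2n$.

Throughout this section, $h$ is a maximizer in (1). The maximized function vanishes at both endpoints and is positive between them, so $p<h<1$. Put

$$\ell=\ln(1/h),\qquad \tau=-\ln(1-p/h).$$

The derivative of $h\operatorname{Ent}(p/h)$ with respect to $h$ is $\tau$. Stationarity at the maximum thus gives

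$$\operatorname{Ent}(p/h)=\tau\ell,\qquad c(p)=h\tau\ell^2. \tag{2}$$

Both halves of the proof view $\mathcal U$ as a random subgraph of a denser random graph $H$, which we call the *host*.

### 4.1 The Lower Bound

**Lemma 4.2.** For every $\varepsilon>0$, whp $\theta(\mathcal U)>(1-\varepsilon)c(p)n^2/\ln^2n$.

*Proof.* Draw $H\sim G(n,h)$ and obtain $\mathcal U$ by keeping each edge with probability $p/h$. Whp $H$ and $\mathcal U$ have $(h+o(1))n^2/2$ and $(p+o(1))n^2/2$ edges. For every outcome with these edge counts, the conditional probability of $\mathcal U$ given $H$ is

$$\exp\Big(-(h\operatorname{Ent}(p/h)+o(1))\frac{n^2}{2}\Big)=\exp\Big(-(c(p)+o(1))\frac{n^2}{2\ell}\Big). \tag{3}$$

Let $k_0=(\ln n)/\ell+1/2$. By Markov's inequality, whp the number of $j$-cliques of $H$ is, for all $j$, at most

$$n^2\cdot n^jh^{\binom j2}=n^2\exp\Big(\frac\ell2\big(k_0^2-(j-k_0)^2\big)\Big). \tag{4}$$

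So $H$ has at most $\exp((1+o(1))\ln^2n/(2\ell))$ cliques. Every clique of $\mathcal U$ is one of them, and a cover determines $\mathcal U$. Hence at most $\exp((1+o(1))\,m\ln^2n/(2\ell))$ subgraphs of $H$ have $\theta\le m$. For $m\le(1-\varepsilon)c(p)n^2/\ln^2n$, the product of this number and (3) tends to zero. ∎

### 4.2 Covering the Last Edges

For the upper bound, it will suffice to cover all but a small fraction of the edges. We show this by a count in the style of Kővári, Sós and Turán (1954).

**Lemma 4.3.** For every $\varepsilon>0$ there is $\eta>0$ such that whp every set of at most $\eta n^2$ edges of $\mathcal U$ can be covered by at most $\varepsilon n^2/\ln^2n$ cliques of $\mathcal U$.

*Proof.* Let $p'=p-n^{-1/10}$. Whp every nonempty $W\subseteq V$ induces a graph of average degree at least $p'|W|-n^{1/4}$. This is trivial for $|W|\le n^{1/4}$, and follows from Hoeffding's inequality and a union bound otherwise. The functions

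$$g_j(x)=\prod_{i=0}^{j-1}\max\{0,\;(p')^ix-in^{1/4}\}$$

are convex and nondecreasing, and $x\,g_j(p'x-n^{1/4})\ge g_{j+1}(x)$ for $x\ge0$. Summing over the first node of a clique and applying Jensen's inequality, we see by induction that every $W$ contains at least $g_j(|W|)$ ordered $j$-cliques.

Let $s=\lfloor\ln n/(8\ln(1/p))\rfloor$. For $j\le s$, $x\ge\sqrt n$ and large $n$, we have $g_j(x)\ge\frac12x^jp^{\binom j2}$. By Markov's inequality, whp $\mathcal U$ has at most $n^jp^{\binom j2}\ln^2n$ ordered $j$-cliques for each $j\le s$.

Now let $F\subseteq E$ have average degree $yn$, where $\ln^{-3}n\le y\le p^2$. Put $j=\lfloor\ln n/(4\ln(1/y))\rfloor\le s$. The $F$-neighborhoods of the nodes contain at least $ng_j(yn)$ ordered $j$-cliques, counted with multiplicity. Some $j$-clique therefore has at least $ny^j/(2\ln^2n)\ge\sqrt n$ common $F$-neighbors. These contain an $s$-clique. The two cliques together form a clique that covers at least $js=\Omega(\ln^2n/\ln(1/y))$ edges of $F$.

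Repeating this step halves $y$ using $O(y\ln(2/y)\,n^2/\ln^2n)$ cliques. Starting from $y\le2\eta\le p^2$, all halvings together use $O(\eta\ln(1/\eta)\,n^2/\ln^2n)$ cliques. The last $n^2/\ln^3n$ edges are covered individually. ∎

### 4.3 Exchanging Edges for Cliques

We will generate $\mathcal U$ from many small batches of independent edges, and exchange the batches one at a time for random cliques. This is a replacement argument in the manner of Lindeberg. Brennan, Bresler and Nagaraj (2020) also plant cliques successively, to compare random graph models in total variation. We only need closeness in the number of differing edges, for which the following estimate suffices.

**Lemma 4.4.** Let $R$ contain each element $e$ of a finite set $E$ independently with probability $q_e\in(0,1]$. Let $f$ be Lipschitz, and put $\partial_e=\mathbb Ef(R\cup\{e\})-\mathbb Ef(R)$. For a random set $D\subseteq E$ independent of $R$, with independent copy $D'$, define

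$$\Psi(D)=\mathbb E\Big[\mathbf 1\{|D\cap D'|\ge2\}\prod_{e\in D\cap D'}q_e^{-1}\Big].$$

Then

$$\Big|\mathbb Ef(R\cup D)-\mathbb Ef(R)-\sum_e\Pr(e\in D)\,\partial_e\Big|\le\sqrt{|E|\,\Psi(D)}.$$

*Proof.* Put $\xi_e=\mathbf 1\{e\in R\}/q_e-1$ and $\xi_S=\prod_{e\in S}\xi_e$. For fixed $D$, the law of $R\cup D$ has density $\prod_{e\in D}(1+\xi_e)$ with respect to that of $R$. Thus

$$\mathbb Ef(R\cup D)=\sum_S\Pr(S\subseteq D)\,\mathbb E[f(R)\xi_S].$$

The terms with $|S|\le1$ are those subtracted in the statement. The rest equals $\mathbb E[f(R)Y]$, where $Y=\sum_{|S|\ge2}\Pr(S\subseteq D)\xi_S$ has mean zero. By orthogonality,

$$\mathbb EY^2=\sum_{|S|\ge2}\Pr(S\subseteq D\cap D')\prod_{e\in S}(q_e^{-1}-1)\le\Psi(D).$$

The Cauchy–Schwarz and Efron–Stein inequalities finish the proof. ∎

### 4.4 A Schedule for the Exchanges

Lemma 4.4 charges a cost $\ln(1/q_e)$ for each edge of a clique. In our process, each host edge will receive batches of total intensity $\tau$. Suppose that intensity $s$ has already been exchanged. With probability about $1-e^{-s}$, the edge lies in an earlier clique and costs nothing. Otherwise $q_e=1-e^{s-\tau}$. Its expected cost is thus about

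$$\varphi(s)=-e^{-s}\ln(1-e^{s-\tau})=\sum_{j\ge1}\frac{e^{(j-1)s-j\tau}}{j},\qquad 0\le s<\tau .$$

This function is increasing. Substituting $u=e^{-s}$ and using (2) gives

$$\int_0^\tau\varphi(s)\,ds=\int_{e^{-\tau}}^1\ln\frac{u}{u-e^{-\tau}}\,du=\operatorname{Ent}(e^{-\tau})=\tau\ell. \tag{5}$$

We can afford the average cost $\ell$, but not the larger costs near the end. We therefore let different edges start at different times, so that each clique mixes early and late edges. This adapts the idea of *spatial coupling* from coding theory (Kudekar, Richardson and Urbanke, 2011), which has also been used in group testing (Coja-Oghlan et al., 2020).

Fix $\varepsilon\in(0,1)$ and take $\eta$ from Lemma 4.3. Fix an integer $r\ge4\ln(1/p)/(\varepsilon\ell)$ with $(2+\tau)/r\le\eta/2$. Put

$$T=r^2,\qquad\delta=\frac{\tau}{r+1},\qquad\kappa=\Big\lfloor\frac{(1-\varepsilon)\ln n}{r\ell}\Big\rfloor,\qquad k=r\kappa.$$

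From now on, hidden constants may depend on $p,\varepsilon,r$. By (5), the monotonicity of $\varphi$, and $\ell<\ln(1/p)$,

$$\kappa\sum_{a=1}^r\varphi(a\delta)\le\kappa(r+1)\ell\le\kappa\big(r\ell+\ln(1/p)\big)\le(1-3\varepsilon/4)\ln n. \tag{6}$$

We may assume that $rT^{r-1}$ divides $n$, since the edges at $O(1)$ discarded nodes can be covered individually. Split $V$ into equal *parts* $V_1,\dots,V_r$. Split each $V_a$ into equal *groups*, labelled by the vectors $z=(z_b)_{b\ne a}\in\mathbb Z_T^{r-1}$.

A pair of nodes is *inner* if it lies in one part, and *cross* otherwise. Let $e$ be a cross pair whose nodes have labels $z$ in $V_a$ and $z'$ in $V_b$. Its *start time* $\sigma(e)\in\{1,\dots,T\}$ is defined by $\sigma(e)\equiv z_b+z'_a \pmod T$. The *stages* are $t=r,\dots,T$. At stage $t$, the pair has *age* $t-\sigma(e)$, and it is *active* if its age lies in $\{0,\dots,r-1\}$.

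**Definition 4.5.** A set $C$ is *admissible* at stage $t$ if it consists of $\kappa$ nodes from one group in each part, and there is $\beta\in\mathbb Z_r$ such that, for all $a\ne b$, its pairs between $V_a$ and $V_b$ have age $(a+b+\beta)\bmod r$.

**Lemma 4.6.** Let $C,C'$ be independent uniform admissible sets at a given stage. There is $\rho=\tilde O(1/n)$ such that:

1. Each node of $C$ lies in at most $\kappa$ cross pairs of $C$ of each age.
2. Each active pair lies in $C$ with probability $\kappa^2rT/n^2$.
3. $\Pr(|C\cap C'|\ge j)\le\rho^j$. Conditional on both sets containing a given active pair, the bound is $\rho^{j-2}$.

*Proof.* Item 1 holds because the residues $a+b+\beta$ are distinct for fixed $a$.

For item 2, note that each $\beta$ admits equally many choices of groups. Given $\beta$, there is one equation for each pair of parts, and different equations involve disjoint label coordinates. So the labels chosen in $V_a$ and $V_b$ are uniform subject to their own equation, and the age is uniform on $\{0,\dots,r-1\}$. All $n^2/(rT)$ active pairs between these parts are therefore equally likely, and $C$ contains $\kappa^2$ of them.

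For item 3, let $n_0$ be the group size. Given its groups, $C'$ contains $j$ specified nodes with probability at most $(\kappa/n_0)^j$. This remains true after conditioning on two other nodes being in $C'$. A union bound over subsets of $C$ gives the claim with $\rho=k\kappa/n_0$. ∎

### 4.5 Cliques of the Host

Let $H$ contain each pair $e$ independently with probability $h_e$, where $h_e=h$ for cross pairs and $h_e=p$ for inner pairs. Define

$$d=\frac{\kappa^2rT}{hn^2},\qquad K=\max\Big\{\frac1p,\frac1{1-e^{-\delta}}\Big\},\qquad w(j)=\min\big\{K^{j^2},\,n^{(1-\varepsilon/2)j/2}\big\}.$$

Let $d_t(e)=d$ if $e$ is active at stage $t$, and $d_t(e)=0$ otherwise. We will use the estimate

$$\sum_{j=j_0}^kw(j)^2\rho^j=\tilde O(n^{-j_0})\qquad(j_0=2,3). \tag{7}$$

Indeed, $w(j)$ is bounded for $j\le12/\varepsilon$, and each later term is at most $n^{-\varepsilon j/3}\le n^{-4}$.

**Lemma 4.7.** Whp the host has admissible cliques at every stage $t$, and two independent uniform choices $C,C'$ among them satisfy, conditionally on $H$,

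$$\sum_{\text{cross }e\in H}\big|\Pr(e\subseteq C)-d_t(e)\big|=\tilde O(n^{-1/2}), \tag{8}$$

$$\mathbb E\big[w(|C\cap C'|)\,\mathbf 1\{|C\cap C'|\ge j_0\}\big]=\tilde O(n^{-j_0})\qquad(j_0=2,3). \tag{9}$$

Moreover, even if $C$ and $C'$ are drawn at different stages,

$$\mathbb E\binom{|C\cap C'|}{j_0}=\tilde O(n^{-j_0})\qquad(j_0=2,3). \tag{10}$$

*Proof.* There are boundedly many stages, so fix one. By (6), the sum of $\ln(1/h_e)$ over the pairs at any one node of an admissible set is at most $(1-\varepsilon/2)\ln n$. Each subset $J$ of an admissible set thus satisfies $\prod_{e\subseteq J}h_e^{-1}\le w(|J|)$.

Let $X$ count the admissible cliques, and put $Z=\mathbb EX$. All admissible sets are cliques with the same probability. Lemma 4.6 and (7) give

$$\operatorname{Var}X/Z^2\le\sum_{j\ge2}w(j)\rho^j=\tilde O(n^{-2}),$$

so whp $|X/Z-1|=\tilde O(1/n)$.

Let $X_e$ count the admissible cliques containing an active pair $e$. Given $e\in H$, its mean is $Zd$, and its variance is at most

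$$(Zd)^2\sum_{j\ge3}w(j)\rho^{j-2}=(Zd)^2\,\tilde O(1/n).$$

Hence the sum of $|X_e-Zd|$ over active $e\in H$ has expectation $Z\,\tilde O(n^{-1/2})$. Inactive cross pairs lie in no admissible set.

Next, sum $w(|C\cap C'|)$ over all ordered pairs of admissible cliques sharing at least $j_0$ nodes. The expectation is at most $Z^2\sum_{j\ge j_0}w(j)^2\rho^j$. Apply Markov's inequality, with a factor $\ln n$, to both sums. Dividing by $X$ and $X^2$, respectively, proves (8) and (9).

Finally, the left side of (10) equals $\sum_{|J|=j_0}\Pr(J\subseteq C)\Pr(J\subseteq C')$. For equal stages, (10) follows from (9), since $w\ge1$ and $k=O(\ln n)$. For different stages it then follows by Cauchy–Schwarz. ∎

### 4.6 The Upper Bound

Fix a host satisfying Lemma 4.7. Probabilities are now conditional on $H$, and all estimates are uniform over such hosts.

Put $\lambda=-\ln(1-d)$ and divide each stage into $\lfloor\delta/\lambda\rfloor$ *steps*. The total number $m$ of steps satisfies, by (2),

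$$m\le\frac{T\delta}{d}\le\frac{h\tau n^2}{k^2}=\frac{c(p)+o(1)}{(1-\varepsilon)^2}\cdot\frac{n^2}{\ln^2n}. \tag{11}$$

For a cross pair $e$, let $s_e(i)$ be $\lambda$ times the number of steps among $1,\dots,i$ in which $e$ is active. Then $s_e(m)\le r\delta=\tau-\delta$. Draw the following objects independently.

* For each step $i$, a batch $D_i$ containing each currently active edge of $H$ independently with probability $d$.
* For each step $i$, a uniform currently admissible clique $C_i$ of $H$, with edge set $E(C_i)$.
* A remainder $R_0$ containing all inner edges of $H$, and each cross edge of $H$ independently with probability $1-\exp(s_e(m)-\tau)$.

Define

$$\mathcal U_i=R_0\cup E(C_1)\cup\dots\cup E(C_i)\cup D_{i+1}\cup\dots\cup D_m.$$

The cross edges of $H$ belong to $\mathcal U_0$ independently with probability $1-e^{-\tau}=p/h$. The graph $\mathcal U_0$ is defined for every host, and when the host is random it has exactly the law $G(n,p)$.

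To analyze step $i$, let

$$F=\bigcup_{i'<i}E(C_{i'}),\qquad R=R_0\cup F\cup\bigcup_{i'>i}D_{i'}.$$

Then $\mathcal U_{i-1}=R\cup D_i$ and $\mathcal U_i=R\cup E(C_i)$. Given $F$, the set $R$ contains the edges of $H$ independently, with probabilities

$$q_e=\begin{cases}1&\text{if $e$ is inner or }e\in F,\\ 1-\exp(s_e(i)-\tau)&\text{otherwise.}\end{cases}$$

In particular $q_e\ge1/K$. Call a clique $C$ *light* if

$$\sum_{u\in C\setminus\{v\}}\ln(1/q_{uv})\le(1-\varepsilon/2)\ln n\qquad\text{for every }v\in C.$$

**Lemma 4.8.** There is a constant $\gamma\in(0,1/4]$ such that, uniformly in $i$, the probability over $F$ and $C_i$ that $C_i$ is not light is $\tilde O(n^{-\gamma})$.

*Proof.* Call a cross edge *irregular* if its term in (8) exceeds $dn^{-1/4}$ at some stage. There are $\tilde O(n^{-1/4}/d)$ such edges. By (8) again, $C_i$ contains one with probability $\tilde O(n^{-1/4})$. By (10) and Markov's inequality, except with probability $\tilde O(n^{-1/2})$, the value $C$ of $C_i$ also satisfies

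$$\sum_{i'<i}\Pr(|C_{i'}\cap C|\ge3)\le n^{-1/2}.$$

Fix such a $C$ without irregular edges, and write $s_e=s_e(i)$. Uniformly over its cross edges $e$,

$$\sum_{i'<i}\Pr(C_{i'}\cap C=e)\ge\sum_{i'<i}\Pr(e\subseteq C_{i'})-n^{-1/2}\ge s_e-o(1).$$

For fixed $i'$, the events on the left are disjoint as $e$ varies. The earlier cliques are independent, so every set $S$ of cross edges of $C$ satisfies

$$\Pr(S\cap F=\emptyset)\le\prod_{i'<i}\Big(1-\sum_{e\in S}\Pr(C_{i'}\cap C=e)\Big)\le\prod_{e\in S}\exp(-s_e+o(1)). \tag{12}$$

Fix $v\in C$. The sum in the definition of lightness is $Y=\sum_ey_e\mathbf 1\{e\notin F\}$, where $e$ ranges over the cross edges of $C$ at $v$ and

$$y_e=-\ln(1-\exp(s_e-\tau))\in[0,\ln K].$$

An edge of age $a$ has $s_e\le(a+1)\delta$. Item 1 of Lemma 4.6 and (6) therefore give

$$\sum_ey_e\exp(-s_e)=\sum_e\varphi(s_e)\le(1-3\varepsilon/4)\ln n.$$

Choose a constant $x>0$ such that $\exp(xy)-1\le(1+\varepsilon/8)xy$ on $[0,\ln K]$. Expand

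$$\exp(xY)=\prod_e\big(1+(\exp(xy_e)-1)\mathbf 1\{e\notin F\}\big)$$

and apply (12) to each term. For large $n$, this yields

$$\mathbb E\exp(xY)\le\exp\Big(\sum_e(\exp(xy_e)-1)\exp(-s_e+o(1))\Big)\le n^{x(1-5\varepsilon/8)}.$$

Thus $\Pr(Y>(1-\varepsilon/2)\ln n)\le n^{-x\varepsilon/8}$. A union bound over $v$ completes the proof. ∎

**Lemma 4.9.** The graph $\mathcal U_0$ can be coupled with a copy of $(R_0,C_1,\dots,C_m)$ so that the resulting $\mathcal U_m$ satisfies $\mathbb E|\mathcal U_0\triangle\mathcal U_m|=\tilde O(n^{2-\gamma})$.

*Proof.* Let $f$ be Lipschitz on the subsets of $E(H)$. Fix a step $i$ and condition on $F$. Let $D^*=E(C_i)$ if $C_i$ is light, and $D^*=\emptyset$ otherwise. Let $\zeta$ be the conditional probability of the second case. Replacing $E(C_i)$ by $D^*$ changes $\mathbb Ef(\mathcal U_i)$ by at most $k^2\zeta$.

Every subset $J$ of a light clique satisfies $\prod_{e\subseteq J}q_e^{-1}\le w(|J|)$. Two cliques that share two edges share at least three nodes. Hence (9) gives $\Psi(D^*)=\tilde O(n^{-3})$. Also,

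$$\Psi(D_i)\le\sum_{j\ge2}(n^2d^2K)^j=\tilde O(n^{-4}).$$

Apply Lemma 4.4 to $D^*$ and to $D_i$. Both error terms are $\tilde O(n^{-1/2})$. We have $|\partial_e|\le1$, and $\partial_e=0$ for inner edges. By (8), the two linear terms thus differ by at most $\tilde O(n^{-1/2})+k^2\zeta$.

Averaging over $F$ and using Lemma 4.8, we obtain

$$|\mathbb Ef(\mathcal U_i)-\mathbb Ef(\mathcal U_{i-1})|=\tilde O(n^{-\gamma}).$$

Sum over the $m\le n^2$ steps and apply Kantorovich duality. Finally, draw $(R_0,C_1,\dots,C_m)$ from its conditional law given $\mathcal U_m$. ∎

*Proof of Theorem 4.1.* Take this coupling, and let $\mu_e$ count the $C_i$ containing the pair $e$. By (10),

$$\mathbb E\sum_e\mu_e^2=\sum_{i,i'}\mathbb E\binom{|C_i\cap C_{i'}|}{2}\le mk^2+m^2\,\tilde O(n^{-2})=\tilde O(n^2).$$

Discard each $C_i$ that is not a clique of $\mathcal U_0$. By the Cauchy–Schwarz and Markov inequalities, whp the number discarded is at most

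$$\sum_{e\in\mathcal U_m\setminus\mathcal U_0}\mu_e\le\Big(|\mathcal U_0\triangle\mathcal U_m|\sum_e\mu_e^2\Big)^{1/2}=\tilde O(n^{2-\gamma/2}).$$

An edge of $\mathcal U_0$ missed by the remaining cliques lies in $R_0$, in $\mathcal U_0\setminus\mathcal U_m$, or in a discarded clique. Whp there are at most $|R_0|+o(n^2)$ such edges.

It remains to bound $|R_0|$. There are at most $n^2/(2r)$ inner pairs. At most a fraction $2r/T=2/r$ of the cross pairs are active in fewer than $r$ stages. Every other cross pair has $s_e(m)=\tau-\delta-o(1)$, and so lies in $R_0$ with probability at most $\delta+o(1)$. Thus whp $|R_0|\le(2+\tau)n^2/r\le\eta n^2/2$.

Now average over the host, which satisfies Lemma 4.7 whp. Lemma 4.3 applies to $\mathcal U_0\sim G(n,p)$ and covers the missed edges. With (11), whp

$$\theta(\mathcal U_0)\le\Big(\frac{c(p)}{(1-\varepsilon)^2}+\varepsilon+o(1)\Big)\frac{n^2}{\ln^2n}.$$

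Since $\varepsilon$ was arbitrary, Lemma 4.2 and Proposition 3.2 complete the proof. ∎

## 5 FINDING SMALL EXPLANATIONS

Graphs met in practice may have far smaller explanations than typical ones. We now show that this does not make a small explanation easy to find. We start from the following known result.

**Theorem 5.1 (Feige and Kilian, 1998; Zuckerman, 2007).** For every $\gamma>0$, it is NP-hard to distinguish $N$-node graphs $\Gamma$ with $\chi(\Gamma)\le N^\gamma$ from those with $\alpha(\Gamma)\le N^\gamma$.

Their reduction bounds the fractional chromatic number in the first case. This is within a factor $1+\ln N$ of $\chi$, which gives the form above.

A coloring of $\Gamma$ covers the nodes of its complement by few cliques, but it misses the edges between color classes. We use a graph product in which such edges matter in only a few coordinates. It interpolates between the disjunctive and lexicographic products, both standard tools in hardness proofs (see Chalermsook et al., 2014).

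**Definition 5.2.** Let $a\ge2$. The *window product* $\mathcal W_a(\Gamma)$ has as nodes the words of length $a^2$ over $V(\Gamma)$. The *context* of a word $x$ at position $i>a$ is $(x_{i-a},\dots,x_{i-1})$. Distinct words $x,y$ are adjacent unless, at some position $i>a$, their contexts agree and $x_i-y_i$ is an edge of $\Gamma$.

**Lemma 5.3.** Let $\Gamma$ have $N\ge2a^2$ nodes, chromatic number $\chi$ and independence number $\alpha$. With $n=N^{a^2}$,

$$\frac{n^2}{2N^{2a}\alpha^{2a^2}}\le\theta(\mathcal W_a(\Gamma))\le\big\lceil2(2\chi)^{2a^2}N^{2a}\ln n\big\rceil.$$

*Proof.* Consider the words of a clique that share a prefix of length at least $a$. Their next letters form an independent set of $\Gamma$. So a clique has at most $N^a\alpha^{a^2}$ words. Words that differ at every position are adjacent, which gives at least $n^2(1-1/N)^{a^2}/2\ge n^2/4$ edges. The lower bound follows.

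For the upper bound, fix an optimal coloring. For each position $i>a$ and each context $u$, independently choose an independent set $I_{i,u}$ of $\Gamma$. With probability $1/2$, take a uniform color class. Otherwise, take a uniform independent set of size at most two. Let $C$ consist of the words $x$ such that, for all $i>a$, we have $x_i\in I_{i,u}$ for the context $u$ of $x$ at $i$. Then $C$ is a clique.

Fix adjacent words $x,y$. Call a position $i>a$ a *split* if their contexts agree there but $x_i\ne y_i$. At a position that is not a split, both words meet the requirement with probability at least $(2\chi)^{-2}$. At a split, $\{x_i,y_i\}$ is independent in $\Gamma$, so the probability is at least $1/(2N^2)$.

After a split, the contexts differ at the next $a$ positions. There are therefore at most $a$ splits, and

$$\Pr(x,y\in C)\ge(2\chi)^{-2a^2}N^{-2a}.$$

Draw the stated number of cliques independently. Each edge stays uncovered with probability at most $n^{-2}$, so some outcome covers all edges. ∎

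**Theorem 5.4.** For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish graphs with $\operatorname{lat}(\mathcal U)\le n^\varepsilon$ from graphs with $\operatorname{lat}(\mathcal U)\ge n^{2-\varepsilon}$. The same holds for $\theta$.

*Proof.* Fix an integer $a>5/\varepsilon$ and apply Theorem 5.1 with $\gamma=1/a$. The graph $\mathcal U=\mathcal W_a(\Gamma)$ can be built deterministically in polynomial time. If $\chi\le N^{1/a}$, Lemma 5.3 gives $\theta(\mathcal U)=O(n^{4/a}\ln n)$. If $\alpha\le N^{1/a}$, it gives $\theta(\mathcal U)\ge n^{2-4/a}/2$. For large $n$, Proposition 3.2 yields the claim. ∎

Unless P = NP, no polynomial-time algorithm thus achieves ratio $n^{2-\varepsilon}$ for any $\varepsilon>0$. The exponent is optimal. Graphs with $\operatorname{lat}=0$ can be recognized and explained efficiently (Textor et al., 2015), and on all other graphs one latent variable per edge achieves ratio $n^2$.

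## 6 EXAMPLE APPLICATIONS

### 6.1 The Shape of Small Explanations

One might expect a smallest explanation to use the largest available cliques, which have about $2\ln n/\ln(1/p)$ nodes. The next result identifies the size that is actually used. We keep the notation of Section 4.

**Corollary 6.1.** Fix $\varepsilon\in(0,1)$ and let $\mathcal U\sim G(n,p)$. Whp, in every faithful DAG with at most $(1+\varepsilon^3/4)\operatorname{lat}(\mathcal U)$ latent nodes, all but an $\varepsilon$ fraction of these have between $(1-\varepsilon)(\ln n)/\ell$ and $(1+\varepsilon)(\ln n)/\ell$ observed descendants.

*Proof.* Otherwise, by Theorem 4.1, the descendant sets form a cover by $m\le(1+\varepsilon^3/4+o(1))c(p)n^2/\ln^2n$ cliques, at least $\varepsilon m/2$ of which have sizes outside this range. By (4), the host in Lemma 4.2 has at most $\exp((1-\varepsilon^2+o(1))\ln^2n/(2\ell))$ cliques of such sizes. The number of these covers is thus at most

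$$2^m\exp\big((1-\varepsilon^3/2+o(1))\,m\ln^2n/(2\ell)\big).$$

Multiplying by (3) and summing over $m$ gives $o(1)$. ∎

Table 1 gives numerical values. The case $p=1/2$ is the uniform distribution on labelled graphs. There, a smallest explanation has about $0.316\,n^2/\log_2^2n$ latent variables, almost all of which affect about $1.71\log_2n$ observed ones.

| $p$ | $h$ | $c(p)$ | earlier lower bound | descendants relative to largest clique |
|---|---|---|---|---|
| 0.1 | 0.257 | 0.233 | 0.187 | 0.85 |
| 0.5 | 0.667 | 0.152 | 0.120 | 0.85 |
| 0.9 | 0.942 | 0.0103 | 0.0086 | 0.89 |

*Table 1: The constant in Theorem 4.1, the earlier bound $\frac14\operatorname{Ent}(p)\ln(1/p)$, and the ratio $\ln(1/p)/(2\ell)$.*

### 6.2 Conditional Independence Models

We can also read $\mathcal U$ as a bidirected graph. Then $x$ and $y$ are connected given $Z$ iff some path between them has all its interior nodes in $Z$.

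**Corollary 6.2.** Theorems 4.1 and 5.4 remain true if the DAG must entail exactly the conditional independencies on $V$ that this bidirected graph entails.

*Proof.* Any such DAG is faithful, so the lower bounds persist. In the DAG built from a cover, all observed nodes are sinks and all latent nodes are sources. A path is thus open given $Z\subseteq V$ iff its interior observed nodes lie in $Z$. This is the bidirected criterion, so the upper bounds persist too. ∎

### 6.3 Explanations with Few Edges

**Corollary 6.3.** For every $\varepsilon>0$, it is NP-hard to approximate within $n^{1-\varepsilon}$ the least number of edges in a faithful DAG with latent nodes.

*Proof.* The DAG built from a smallest cover has at most $n\theta$ edges. In any faithful DAG, the sources with at least two observed descendants yield a cover, and each has an outgoing edge. So there are at least $\theta$ edges. Now apply Theorem 5.4 with $\varepsilon/3$. ∎

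## 7 DISCUSSION

How many unobserved causes does a pattern of marginal independencies force us to assume? For typical patterns of any fixed density, we have determined this number asymptotically, together with the number of variables that most of these causes affect. In the worst case, efficient algorithms cannot improve on the trivial approximation ratio by any fixed power of $n$ unless P = NP. Knowing all conditional independencies changes neither answer. In contrast, a Markov equivalent ancestral graph with as few bidirected edges as possible can be found efficiently (Drton and Richardson, 2008).

Our upper bound for typical graphs is an existence result. By Corollary 6.1, an efficient algorithm attaining it at $p=1/2$ would find cliques of size about $1.71\log_2n$ in a random graph. No polynomial-time algorithm is known to exceed $(1+o(1))\log_2n$.

It would be interesting to determine the best constant that efficient algorithms can reach on random graphs, and to extend Theorem 4.1 to densities that vary with $n$.
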